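# UNIFORMLY BEST CRITERIA FOR SIGNALS OF UNKNOWN ENERGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random signal, whose distribution is known except for a positive scale factor, is to be detected in finitely many samples of white Gaussian noise. Peterson and Birdsall found that the optimum criterion is independent of the scale in three cases, where its boundary is a plane, a cylinder, or a sphere.

These are shown to be the only possible boundaries when a uniformly most powerful test is required at every false alarm probability. They are also the only ones when such a test is required at a single false alarm probability, provided the signal energy has finite moments of all orders.

Without that proviso the statement is false. Every nonzero positive semidefinite quadratic detector, at every positive threshold, is uniformly most powerful for a signal obtained by stopping a Brownian motion. All ensembles of finite mean energy which admit a uniformly most powerful test are characterized. In dimension two or more they include examples with nonspherical ellipsoidal boundaries at every false alarm probability.

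## 1. CONCEPTS AND THEORETICAL RESULTS

### 1.1 Introduction

A likelihood ratio receiver is designed for signals of a stated strength, and that strength is seldom known in advance. It is therefore important to know when one receiver is optimum at all strengths.

Appendix C of Peterson and Birdsall's report (Ref. 1) notes that this happens for a signal known exactly, a signal known except for carrier phase, and a sample of white Gaussian noise. The authors did not expect it to happen when the criterion boundaries are more complicated. The present paper determines how far that expectation is correct for an arbitrary signal distribution.

Three lines of earlier work bear on the question.

* Pfanzagl (Ref. 3) characterized exponential families by the existence of uniformly most powerful tests for every sample size. Here there is only one observed vector, and the family need not be exponential.
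* The correlator and the subspace energy detector have well-known optimum properties (Ref. 4). More general quadratic detectors are known to be locally best for weak signals of mean zero (Ref. 5). Recent work on general signal sets estimates the energy needed for detection (Ref. 6). These results do not decide when one test is exactly best at all energies.
* In heat conduction, isothermal surfaces which do not move force symmetry under suitable initial and boundary conditions (Refs. 7, 8). Likelihood ratio also satisfies a diffusion equation, and Theorems 1 and 6 adapt methods from that subject. Here, however, no initial or boundary values are prescribed, and one fixed surface does not by itself force symmetry.

### 1.2 Uniformly Best Criteria

The receiver input is a point of $\mathbb R^n$. It equals $Z$ with noise alone and $aS+Z$ with signal plus noise. Here $Z$ is standard Gaussian, $S$ is an independent random vector of known distribution, and the amplitude $a>0$ is unknown. The signal energy is proportional to $a^2|S|^2$. We assume $P(S=0)=0$; an atom at zero would change likelihood ratio only by an increasing affine transformation.

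A *criterion* is the set of inputs for which a signal is reported. Criteria differing by a null set are identified, and false alarm probabilities are always strictly between 0 and 1. A criterion is *uniformly best* if, for every $a>0$, it maximizes the probability of detection among criteria with its false alarm probability.

Let $V$ be the smallest linear subspace which contains $S$ with probability one. Call the ensemble *classical* if either

1. $S$ lies on one half-line from the origin, or
2. the distribution of $S$ is invariant under all orthogonal transformations of $V$.

The optimum receiver is a correlator in the first case. In the second it measures the energy in $V$.

### 1.3 Theoretical Results

The results are collected in Table I. The main ones are Theorems 2, 3, and 5.

**TABLE I**

| Assumption on $S$ | False alarm probabilities with a uniformly best criterion | Result | Theorem |
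|---|---|---|---|
| None | All | The ensemble is classical | 1 |
| None | At least one | Every centered ellipsoid can be the boundary | 2 |
| Finite mean energy | At least one | Necessary and sufficient condition | 3 |
| Finite mean energy, $n\ge2$ | Any prescribed one | Nonclassical ensembles exist | 4 |
| All moments finite | At least one | The ensemble is classical | 5 |
| Finite mean energy | At least two | The ensemble is classical | 6 |

Theorem 5 covers all ensembles of bounded energy and all Gaussian ensembles, with or without independent Rayleigh or lognormal fading. Theorem 2 shows that no fixed finite number of moments can replace its hypothesis.

## 2. MATHEMATICAL THEORY

### 2.1 Introduction

The problem is first restated as one about a level surface of likelihood ratio which stays fixed as the amplitude changes. The case in which all level surfaces stay fixed is treated next, and then the case of a single surface. Two longer proofs are placed in the appendices.

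### 2.2 Likelihood Ratio as a Function of Amplitude

The likelihood ratio is

$$\ell_a(x)=\mathbf E\exp\left(a\langle S,x\rangle-\tfrac12a^2|S|^2\right).\tag{2.1}$$

It depends only on the projection of $x$ on $V$. Except in Theorem 2, we therefore take $V=\mathbb R^n$. Put $L=\Delta-x\cdot\nabla$.

**Lemma 1:**

(a) The function $\ell_a(x)$ is analytic in $(a,x)$, has a positive definite Hessian in $x$, and tends to zero as $a\to\infty$. It satisfies

$$a\,\partial_a\ell_a=-L\ell_a.\tag{2.2}$$

(b) The values of $\ell_1$ on a nonempty open set determine the distribution of $S$.

(c) A uniformly best criterion is the complement of a set $K=\{\ell_1\le\beta\}$, and every $\ell_a$ is constant on $\Gamma=\partial K$. Conversely, if every $\ell_a$ is constant on the boundary of a compact convex set with interior, the complement of that set is uniformly best.

**Proof:** The integrand in (2.1) is at most $e^{|x|^2/2}$. It also stays bounded, uniformly in $S$, in a small complex neighborhood of each $(a,x)$. Differentiation under the expectation and dominated convergence give (a). Part (b) follows from analytic continuation and uniqueness of the Laplace transform.

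The level sets of a nonconstant analytic function are null. By the Neyman–Pearson lemma (Ref. 2), the optimum criterion at each amplitude is thus unique and has the form $\{\ell_a>\beta(a)\}$, with $\beta(a)>\inf\ell_a$. Its complement is a closed convex set with interior, whose boundary is $\{\ell_a=\beta(a)\}$. Two such sets which differ by a null set are equal. This proves the first assertion of (c).

For the converse, each interior point lies inside a chord, so strict convexity puts $\ell_a$ below its boundary value there. A segment from an interior point to an exterior point crosses the boundary. Hence $\ell_a$ exceeds that value outside. ∎

### 2.3 Uniformly Best Criteria at Every False Alarm Probability

The property in the following theorem is called $k$-equivalence in Ref. 1, here required between all amplitudes.

**Theorem 1:** A uniformly best criterion exists at every false alarm probability if and only if the ensemble is classical.

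**Proof:** For a classical ensemble, every $\ell_a$ is an increasing function of one fixed linear form, or of $|x|$. This proves sufficiency.

For necessity, put $q=\ell_1$. The gradient of $q$ is nonzero on $U=\{q>\inf q\}$, a set which omits at most one point. By Lemma 1, $\ell_a=H(a,q)$ on $U$, with $H$ analytic. Eq. (2.2) becomes

$$H_q\,Lq+H_{qq}\,|\nabla q|^2=-aH_a.\tag{2.3}$$

Taking $a=1$ shows that $Lq$ is a function of $q$.

Suppose $H_{qq}$ vanished identically. Likelihood ratios have mean one with noise alone, so we would have $\ell_a-1=c(a)(q-1)$. As $a\to\infty$ the left side tends to $-1$ at every point, whereas $q-1$ takes both signs. This is impossible.

Thus $H_{qq}(a,\cdot)$ has only isolated zeros for some $a$. By (2.3) and continuity, $|\nabla q|$ is a function of $q$. Choose an increasing function $\rho$ of $q$ with $|\nabla\rho|=1$. Its gradient lines are straight, and $L\rho$ is constant on each level surface.

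Let $x$ belong to a level surface $\Gamma\subset U$, with outer normal $\nu$ and principal curvatures $\kappa_j>0$ there. For fixed $r\ge0$, the points $x+r\nu$ lie on one level surface. Therefore

$$L\rho(x+r\nu)=\sum_{j=1}^{n-1}\frac{\kappa_j}{1+r\kappa_j}-\langle x,\nu\rangle-r$$

is independent of $x\in\Gamma$. Letting $r\to\infty$ shows that $\langle x,\nu\rangle$ is constant on $\Gamma$.

If $n\ge2$, differentiation in the principal direction $e_j$ gives $\kappa_j\langle x,e_j\rangle=0$. Hence $\nabla q$ is radial, and $q$ is a function of $|x|$. If $n=1$ and $S$ takes both signs, each $\Gamma$ consists of two points, which must be opposite. Then $q$ is even. In both cases Lemma 1(b) gives the required invariance. In the remaining case $S$ lies on a half-line. ∎

### 2.4 Uniformly Best Criteria at One False Alarm Probability

**2.4.1 A Construction.** Let $\Sigma$ be a nonzero positive semidefinite matrix. Let $B_t$ be a Brownian motion starting at zero with covariance $t\Sigma$. Define

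$$\tau=\inf\{t:|B_t|^2=1+t\},\qquad S_\Sigma=B_\tau.\tag{2.4}$$

**Theorem 2:** The time $\tau$ is finite with probability one, and the criterion $\{x^T\Sigma x>1\}$ is uniformly best for $S_\Sigma$. Moreover, $\mathbf E|S_\Sigma|^p<\infty$ for some $p>0$. It is finite for any prescribed $p>0$ if the largest eigenvalue of $\Sigma$ is sufficiently large.

**Proof:** Let $\sigma^2$ be the largest eigenvalue and put $t_j=4^j-1$. If $\tau>t_{j+1}$, the component of $B_{t_{j+1}}$ along the corresponding eigenvector lies in $[-2^{j+1},2^{j+1}]$. Given the past at time $t_j$, this component is normal with variance $3\sigma^24^j$. The conditional probability of the interval is thus at most

$$\epsilon=P\left(|Z_1|\le\frac{2}{\sqrt3\,\sigma}\right)<1.$$

Hence $P(\tau>t_j)\le\epsilon^j$. Since $|S_\Sigma|^2=1+\tau$, the $p$th moment is finite whenever $2^p\epsilon<1$. This proves the assertions about $\tau$ and the moments.

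Now fix $a$ and $x$, and put $Y_t=\exp(a\langle B_t,x\rangle-\frac12a^2t)$. By (2.4), $\ell_a(x)=e^{-a^2/2}\,\mathbf EY_\tau$. For $t\le\tau$,

$$Y_t\le\exp\left(a|x|\sqrt{1+t}-\tfrac12a^2t\right),$$

and the right side is bounded and integrable in $t$. Itô's formula and optional stopping give

$$e^{a^2/2}\ell_a(x)=1+\frac{a^2}{2}\,(x^T\Sigma x-1)\,\mathbf E\int_0^\tau Y_t\,dt.$$

Thus $\{\ell_a>e^{-a^2/2}\}=\{x^T\Sigma x>1\}$ for every $a$. ∎

If $\Sigma$ has two different positive eigenvalues, $S_\Sigma$ is not classical. Scaling $\Sigma$ produces any desired false alarm probability. The large multiples used to obtain high moments give false alarm probabilities near one.

**2.4.2 A Transform in the Amplitude.** Write $\Theta=S/|S|$. Suppose $0<p<1$ and $\mathbf E|S|^p<\infty$. Fubini's theorem gives

$$m_p^S(x):=\int_0^\infty(\ell_a(x)-1)\,\frac{da}{a^{1+p}}=\mathbf E\left[|S|^pM_p(\langle\Theta,x\rangle)\right],\tag{2.5}$$

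where

$$M_p(u)=\int_0^\infty\left(e^{tu-t^2/2}-1\right)\frac{dt}{t^{1+p}}.$$

Both integrals converge absolutely, and $M_p(0)<0$. Integration by parts shows that

$$M_p''-uM_p'+pM_p=0.\tag{2.6}$$

Consequently

$$Lm_p^S=-p\,m_p^S,\qquad m_p^S(0)=M_p(0)\,\mathbf E|S|^p\ne0.\tag{2.7}$$

Two other properties will be used. If $R>0$ is independent of $S$ and has a finite $p$th moment, then $m_p^{RS}=(\mathbf ER^p)\,m_p^S$. By uniqueness of the Mellin transform, the values of $m_p^S(x)$ on an interval of $p$ determine $\ell_a(x)$ for every $a$.

For a solid ellipsoid $K$, the operator $-L$ with zero boundary values is self-adjoint in $L^2(K,e^{-|x|^2/2}dx)$. Its least eigenvalue $\mu_1$ is positive. Multiplication by $e^{-|x|^2/4}$ transforms it into $-\Delta+|x|^2/4-n/2$.

**2.4.3 Ensembles of Finite Mean Energy.**

**Theorem 3:** Suppose $\mathbf E|S|^2<\infty$ and $V=\mathbb R^n$. A criterion is uniformly best if and only if one of the following holds.

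(i) The dimension is one, $S$ has constant sign, and the criterion is a half-line extending in the direction of $S$.

(ii) The criterion is $\{x^T\Sigma x>1\}$ for a positive definite $\Sigma$, and, with $S_\Sigma$ independent of $S$,

$$|S_\Sigma|\,S\quad\text{and}\quad|S|\,S_\Sigma\quad\text{have the same distribution.}\tag{2.8}$$

In case (ii), $\Sigma$ is a multiple of $\mathbf ESS^T$. If it is a multiple of the identity, the ensemble is classical.

**Proof:** Put $C=\mathbf ESS^T$. The second derivative in $a$ of the integrand of (2.1) is bounded by $|S|^2$ times a constant depending on $x$. Therefore, as $a\to0$,

$$\ell_a(x)=1+a\langle\mathbf ES,x\rangle+\tfrac12a^2(x^TCx-\operatorname{tr}C)+o(a^2).$$

For a uniformly best criterion it follows that $x^TCx$ is constant on $\Gamma$.

If $n\ge2$, the inside and outside of this ellipsoid are connected and do not meet $\Gamma$. Each is therefore contained in $K$ or disjoint from it. Since $K$ is a proper closed convex set with interior, it is the solid ellipsoid. If $n=1$, either (i) holds or $K$ is a bounded interval, which must be symmetric. Apart from case (i), then, $K=\{x^T\Sigma x\le1\}$ with $\Sigma$ proportional to $C$.

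Take $0<p<\min(1,\mu_1)$ small enough that $\mathbf E|S_\Sigma|^p<\infty$. A solution of $Lu=-pu$ in $K$ is determined by its boundary values. The solutions constant on $\Gamma$ thus form a space of dimension at most one. Both $m_p^S$ and $m_p^{S_\Sigma}$ belong to it. Comparing their values at zero by (2.7), we obtain

$$(\mathbf E|S_\Sigma|^p)\,m_p^S=(\mathbf E|S|^p)\,m_p^{S_\Sigma}\quad\text{in }K.\tag{2.9}$$

These are the transforms of the two vectors in (2.8), and they agree for all small $p$. The two likelihood ratios therefore agree in $K$. Lemma 1(b) gives (2.8).

Conversely, (2.8) implies (2.9). By Theorem 2, $m_p^S$ is then constant on $\Gamma$ for all small $p$. Hence so is every $\ell_a$, and Lemma 1(c) applies. Sufficiency in case (i) is immediate.

Finally, if $\Sigma$ is a multiple of the identity, the right side of (2.9) is radial. Then $\ell_1$ is radial in $K$, and Lemma 1(b) shows that the ensemble is classical. ∎

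The nonclassical part of case (ii) is not confined to large false alarm probabilities.

**Theorem 4:** For every $n\ge2$ and every $k\in(0,1)$, some nonclassical ensemble with $\mathbf E|S|^2<\infty$ has a uniformly best criterion of false alarm probability $k$.

The proof is given in Appendix B.

**2.4.4 Ensembles with All Moments.** Let $h_p$ be the even solution of

$$h''-uh'+ph=0,\qquad h(0)=1.$$

It is the confluent hypergeometric function ${}_1F_1(-p/2;1/2;u^2/2)$, and is entire in $p$. The following lemma is proved in Appendix A.

**Lemma 2:** Let $\Gamma$ be an ellipsoid centered at zero which is not a sphere. There is a $p>0$ for which no probability measure $\sigma$ on the unit sphere makes

$$v(x)=\int h_p(\langle\theta,x\rangle)\,d\sigma(\theta)\tag{2.10}$$

constant on $\Gamma$.

**Theorem 5:** Suppose $\mathbf E|S|^p<\infty$ for every $p>0$. If a uniformly best criterion exists at one false alarm probability, the ensemble is classical.

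**Proof:** We may assume case (ii) of Theorem 3. Put

$$v_p(x)=\mathbf E\left[|S|^ph_p(\langle\Theta,x\rangle)\right].$$

The moment hypothesis makes this analytic in $p$ for $\operatorname{Re}p>0$. By (2.6), the even part of $M_p$ is $M_p(0)h_p$. Thus, for $0<p<1$,

$$v_p(x)=\frac{m_p^S(x)+m_p^S(-x)}{2M_p(0)},$$

which is constant on $\Gamma$. By analytic continuation, $v_p$ is constant on $\Gamma$ for every $p>0$.

The function $v_p/\mathbf E|S|^p$ has the form (2.10). Lemma 2 shows that $\Gamma$ is a sphere, and the last assertion of Theorem 3 completes the proof. ∎

### 2.5 Two False Alarm Probabilities

We use the following result of Varadhan (Ref. 11). If $\Delta u=zu$ in a smooth bounded domain and $u=1$ on its boundary, then $-z^{-1/2}\ln u(x)$ tends to the distance from $x$ to the boundary as $z\to\infty$.

The same limit holds with $L$ in place of $\Delta$. Indeed, multiplication by $e^{-|x|^2/4}$ and the maximum principle place the solution between constant multiples of the solutions for $\Delta$ with parameters $z\pm c$, for a fixed $c$.

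**Theorem 6:** Suppose $\mathbf E|S|^2<\infty$. If uniformly best criteria exist at two different false alarm probabilities, the ensemble is classical.

**Proof:** By Theorem 3 we may assume that their complements are ellipsoids $K$ and $RK$, with $R>1$. Let $T$ be the exit time from $RK$ of the diffusion with generator $L$, started at $x$.

For small $p>0$, Eq. (2.7) and uniqueness for the Dirichlet problem give $m_p^S(x)=c(p)\,\mathbf E_xe^{pT}$ with $c(p)\ne0$. This is constant on $\partial K$. Hence the distribution of $T$ is the same for all starting points in $\partial K$. Applying Varadhan's limit to $\mathbf E_xe^{-zT}$ shows that all these points have the same distance from $\partial(RK)$.

Let $b$ be the shortest semiaxis of $K$. At an end of that axis the distance is at most $(R-1)b$. Thus each $x\in\partial K$ has a vector $y$ with $|y|\le b$ and

$$\frac1R\,x+\frac{R-1}{R}\,y\in\partial K.$$

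Since $y\in K$ and $K$ is strictly convex, $y=x$. Therefore $K$ is a ball, and Theorem 3 applies. ∎

### 2.6 Two Examples

The amplitudes in Theorem 1 cannot be reduced to two. For $S=(1,G)$, with $G$ standard Gaussian,

$$\ln\ell_a(x)=a\left(x_1+\frac{a}{2(1+a^2)}\,x_2^2\right)+\text{constant}.$$

The amplitudes $a$ and $1/a$ have the same optimum criteria, and their boundaries are parabolas.

Finite mean energy cannot be omitted from Theorem 3. For $n=1$ and any $x_-<x_+$, put

$$F(u)=(e^{ux_+}-e^{ux_-})\,e^{-u^2/2}.$$

The function $-F(-1/s)/s$ is positive and integrable. Normalize it to be the density of $S$. Then $\ell_a(x_+)-\ell_a(x_-)$ is a multiple of $\int F(as)F(-1/s)\,ds/s$. The substitution $s\mapsto-1/(as)$ changes the sign of this integral, so it is zero. By Lemma 1(c), the complement of $[x_-,x_+]$ is uniformly best, whether or not the interval is centered.

### 2.7 Conclusions

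For signals whose energy has all moments, the correlator and the subspace energy detector are the only receivers which are exactly optimum at every signal strength, even at a single false alarm probability. Heavier tails permit other quadratic receivers, and with finite mean energy they permit nothing else.

One case is not settled here. For infinite mean energy and a single false alarm probability, Theorem 2 and Section 2.6 supply examples, but the possible criteria have not been classified.

## APPENDIX A

This appendix contains the proof of Lemma 2. For large $p$, the function (2.10) is a superposition of short waves with positive weights. It is tested against two Gaussian beam profiles concentrated near the shortest diameters of the ellipsoid. Such profiles are familiar from the theory of resonators (Refs. 12, 13).

Suppose that for every $p>0$ some probability measure $\sigma$ makes $v$ equal to a constant $c(p)$ on $\Gamma$. Put $\lambda=\sqrt{p+1/2}$. All estimates below are for $\lambda\to\infty$ and are independent of $\sigma$. The integer $N$ is arbitrary, and implied constants may depend on it.

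**I. Expansion of $h_p$.** The function $w=e^{-u^2/4}h_p$ satisfies $w''+(\lambda^2-u^2/4)w=0$. Define polynomials by

$$r_0=1,\qquad 2i\,r_{l+1}'=\tfrac14u^2r_l-r_l'',\qquad r_{l+1}(0)=0.$$

By induction, $r_l(-u)=\overline{r_l(u)}$ for real $u$. The real part of $e^{i\lambda u}\sum_{l\le N}\lambda^{-l}r_l$ is therefore even. It equals one at zero and satisfies the equation for $w$ with error $O(\lambda^{-N})$. Variation of constants and Gronwall's inequality give, on bounded intervals,

$$h_p(u)=\operatorname{Re}\Big[e^{i\lambda u+u^2/4}\sum_{l\le N}\lambda^{-l}r_l(u)\Big]+O(\lambda^{-N}),\qquad h_p'(u)=O(\lambda).\tag{A.1}$$

**II. Two test integrals.** Let the shortest semiaxis $b$ have multiplicity $m<n$. Let the other semiaxes be $d_j>b$, and use the corresponding coordinates in $\mathbb R^m\times\mathbb R^{n-m}$. Put

$$D=\operatorname{diag}(d_j),\qquad f_j=\sqrt{d_j^2-b^2},\qquad g(y)=\exp\Big(-\tfrac12\sum_jf_jy_j^2\Big),$$

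$$\pi_+(y)=1,\qquad\pi_-(y)=1-2(2f_1y_1^2-1).$$

Then $\int\pi_\pm g=\pm\int g$. For a unit vector $\omega\in\mathbb R^m$ and $|y|^2<\lambda$, the point

$$x(\omega,y)=\left(b\sqrt{1-|y|^2/\lambda}\;\omega,\ Dy/\sqrt\lambda\right)$$

lies on $\Gamma$. Choose a smooth even function $\chi$, supported in the unit ball and equal to one near zero. With $d\omega$ the uniform probability measure, define

$$J_\pm(\theta)=\iint h_p(\langle\theta,x(\omega,y)\rangle)\,\pi_\pm(y)\,g(y)\,\chi(\lambda^{-1/16}y)\,d\omega\,dy.$$

By assumption,

$$\int J_\pm\,d\sigma=c(p)\left(\pm\int g+o(1)\right).\tag{A.2}$$

We shall show that, for suitable $\lambda$, both $J_+$ and $J_-$ are nonnegative up to an error smaller than any power of $1/\lambda$.

Write $\theta=(\sqrt{1-|\eta|^2/\lambda}\;\theta',\ \eta/\sqrt\lambda)$ with $|\theta'|=1$. Then $\langle\theta,x\rangle=\varrho\langle\theta',\omega\rangle+t$, where

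$$\varrho=b\sqrt{(1-|y|^2/\lambda)(1-|\eta|^2/\lambda)},\qquad t=\langle Dy,\eta\rangle/\lambda.$$

*Case 1: $|\eta|\ge\lambda^{1/8}$.* Insert (A.1). On the range of integration, $|y|\le\lambda^{1/16}$. The phase $\lambda\langle\theta,x\rangle$ has $y$-gradient $D\eta+O(|y|)$, of length at least $b|\eta|/2$. Its higher derivatives are bounded, and each derivative of the amplitude is bounded in $L^1(dy)$. Repeated integration by parts gives $J_\pm=O(\lambda^{-N})$.

*Case 2: $|\eta|\le\lambda^{1/8}$.* The phase has two critical points in $\omega$, namely $\pm\theta'$, and they are nondegenerate. If $m=1$, the sphere consists of these points. Their contributions to $J_\pm$ are equal, by the symmetry $(\omega,y)\mapsto(-\omega,-y)$.

By the stationary phase expansion (Ref. 14, Theorem 7.7.5), the contribution of $\theta'$ to the $\omega$-integral of the bracket in (A.1) is

$$\lambda^{-(m-1)/2}e^{i\lambda(\varrho+t)}\Big[\sum_{l<N}\lambda^{-l}A_l(\varrho,t)+O(\lambda^{-N})\Big].\tag{A.3}$$

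The $A_l$ are smooth near $(b,0)$ and independent of $\theta'$. The number $A=A_0(b,0)$ is nonzero.

Taylor expansion gives

$$\lambda(\varrho+t)=\lambda b+Q+\sum_{l\ge1}\lambda^{-l}q_l(y,\eta),\qquad Q=\langle Dy,\eta\rangle-\tfrac b2(|y|^2+|\eta|^2),$$

where $q_l$ is a polynomial of degree at most $2l+2$. Since $(1+|y|+|\eta|)^4/\lambda=O(\lambda^{-1/2})$, expression (A.3) equals

$$A\lambda^{-(m-1)/2}e^{i\lambda b+iQ}\Big[1+\sum_{1\le l<N}\lambda^{-l}P_l(y,\eta)+O(\lambda^{-N/2})\Big],\tag{A.4}$$

with polynomials $P_l$ of degree at most $4l$. In integrating the polynomial terms, the cutoff may be removed at a cost smaller than any power of $1/\lambda$.

Because $d_j^2=(f_j+ib)(f_j-ib)$, completing the square gives

$$\int e^{iQ}g(y)\,dy=G\,g(\eta),\qquad G=\prod_j\sqrt{\frac{2\pi}{f_j+ib}},$$

$$\int e^{iQ}(2f_1y_1^2-1)\,g(y)\,dy=G\,e^{2i\alpha}(2f_1\eta_1^2-1)\,g(\eta).$$

Here $e^{i\alpha}=(b+if_1)/d_1$, so $0<\alpha<\pi/2$. In the same way, any polynomial factor in $(y,\eta)$ integrates to $g(\eta)$ times a polynomial in $\eta$ of no greater degree. The term $\lambda^{-l}P_l\pi_\pm$ therefore contributes $g(\eta)$ times

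$$O\left(\lambda^{-l+(4l+2)/8}\right)=O(\lambda^{-1/4}).$$

Put $\phi=\lambda b+\arg(AG)$ and $C_\lambda=2|AG|\lambda^{-(m-1)/2}$. We obtain

$$J_+=C_\lambda\,g(\eta)\left[\cos\phi+O(\lambda^{-1/4})\right]+O(\lambda^{-N/2}),$$

$$J_-=C_\lambda\,g(\eta)\left[\cos\phi-2(2f_1\eta_1^2-1)\cos(\phi+2\alpha)+O(\lambda^{-1/4})\right]+O(\lambda^{-N/2}).$$

**III. Choice of frequency.** Call $\lambda$ admissible if $\phi+2\alpha$ is within $1/\lambda$ of $\pi/2$, modulo $2\pi$. For admissible $\lambda$, both brackets tend uniformly to $\sin2\alpha>0$. Together with Case 1, this gives

$$J_\pm(\theta)\ge-O(\lambda^{-N})$$

for every $N$, uniformly in $\theta$. Since $\sigma$ is a probability measure, the two signs in (A.2) imply

$$c(p)=O(\lambda^{-N})\quad\text{for every }N.\tag{A.5}$$

**IV. The contradiction.** We have $v(0)=1$ and, by (A.1), $|\nabla v|=O(\lambda)$ in the solid ellipsoid $K$. The function $u=v-c(p)$ vanishes on $\Gamma$, and its norm in $L^2(K,e^{-|x|^2/2}dx)$ is at least a constant times $\lambda^{-n/2}$. Also

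$$(L+p)u=-p\,c(p).$$

By (A.5) and the spectral theorem, $p$ is within $O(\lambda^{-N})$ of a Dirichlet eigenvalue of $-L$, for every $N$.

The admissible values of $p$ fill intervals which occur arbitrarily far out and whose lengths are bounded below. Along these intervals, the number of eigenvalues below $2\lambda^2$ must therefore exceed every power of $\lambda$. But $-L$ is equivalent to $-\Delta$ plus a bounded function. Comparison with a cube containing $K$ bounds that number by $O(\lambda^n)$. This contradiction proves Lemma 2. ∎

## APPENDIX B

This appendix contains the proof of Theorem 4. A signed mixture of rescalings of $S_\Sigma$ is chosen to cancel the leading term of its tail. For $\Sigma$ near a multiple of the identity, the resulting density is positive.

Choose a multiple $\Sigma_0$ of the identity whose criterion has false alarm probability $k$. By continuity and rescaling, there are matrices $\Sigma$ arbitrarily near $\Sigma_0$ which give the same probability and are not multiples of the identity.

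Let $f_\Sigma(t,\theta)$ be the density of $(\ln|S_\Sigma|,\ S_\Sigma/|S_\Sigma|)$. This pair is the time and place at which $X_t=e^{-t}B_{e^{2t}-1}$ leaves the unit ball. Thus $f_\Sigma$ is the boundary flux of the density of $X$ killed at exit. The process $\Sigma^{-1/2}X$ has generator $L$, and its domain is $K=\{x^T\Sigma x\le1\}$.

Let $\mu_1<\mu_2$ be the first two Dirichlet eigenvalues of $-L$ on even functions in $K$. They depend continuously on $\Sigma$, and $\mu_2>2$. To see the inequality, take a nonzero combination of the two eigenfunctions with Gaussian mean zero, and extend it by zero. Its Hermite expansion contains only even degrees at least two, and it is not a quadratic polynomial. Its Rayleigh quotient therefore exceeds two.

Fix $2<p_1<p_2<\mu_2(\Sigma_0)$, and put $g_\Sigma=(\partial_t+\mu_1)f_\Sigma$. Three facts are needed.

1. *As $\Sigma\to\Sigma_0$, $g_\Sigma\to g_{\Sigma_0}$ uniformly for bounded $t$.* In the shell $1/2\le|y|\le1$, the killed density is bounded by the free density and extends by zero to negative times. Boundary Schauder estimates therefore bound all derivatives of $f_\Sigma$, uniformly for $\Sigma$ near $\Sigma_0$. Construct all the processes from one standard Brownian motion. The exit time and place converge almost surely, since the limiting path leaves the closed ball immediately after reaching its boundary. The Arzelà–Ascoli theorem gives the assertion.

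2. *For $\Sigma$ near $\Sigma_0$, $|g_\Sigma(t,\theta)|\le Ce^{-p_2t}$.* The killed density is even, and $\partial_t+\mu_1$ removes its first eigencomponent. What remains decays in $L^2$ at least as fast as $e^{-\mu_2t}$ for $t\ge1$. The boundary estimates convert this into the stated bound on the flux.

3. *The function $g_{\Sigma_0}$ is nonnegative, nonzero, and independent of $\theta$.* If $K$ is a ball of radius $R$, the exit time $T$ satisfies
$$\mathbf Ee^{pT}=1/{}_1F_1(-p/2;n/2;R^2/2),\qquad p<\mu_1.$$
The denominator is entire of order at most $1/2$ in $p$, and its zeros are the radial Dirichlet eigenvalues. Hadamard's factorization shows that $T$ is distributed as a sum of independent exponential variables, one of rate $\mu_1$ (compare Ref. 15). Applying $1+\mu_1^{-1}\partial_t$ to its density gives the density of the sum of the others.

Now put $w(t)=(e^{p_1t}+e^{-t})^{-1}$. For $u\ge0$,

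$$e^{-u}\le\frac{w(t-u)}{w(t)}\le e^{p_1u}.$$

With convolution taken in $t$, it follows that

$$\frac{(w*g_\Sigma)(t,\theta)}{w(t)}\ge\int_0^\infty e^{-u}g_{\Sigma_0}(u)\,du-\int_0^\infty e^{p_1u}\,|g_\Sigma(u,\theta)-g_{\Sigma_0}(u)|\,du.$$

By the three facts, the right side is positive for all $\theta$ when $\Sigma$ is sufficiently near $\Sigma_0$. By the second fact, the ratio is also bounded above.

Normalize $w*g_\Sigma$ to be the density of $(\ln|S|,S/|S|)$. Since $p_1>2$, this ensemble has finite mean energy. Moreover,

$$w*g_\Sigma=(w'+\mu_1w)*f_\Sigma.$$

Each of its likelihood ratios is thus an absolutely convergent signed mixture of likelihood ratios of $S_\Sigma$. By Theorem 2 these are all constant on $\partial K$. Lemma 1(c) shows that the complement of $K$ is uniformly best. Since $K$ is a nonspherical ellipsoid, the ensemble is not classical. ∎

## BIBLIOGRAPHY

**On Signal Detection and Optimum Tests:**

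1. Peterson, W. W., and Birdsall, T. G., *The Theory of Signal Detectability*, Technical Report No. 13, Electronic Defense Group, University of Michigan, 1953.

   Appendix C is the source of the problem.

2. Neyman, J., and Pearson, E. S., "On the Problem of the Most Efficient Tests of Statistical Hypotheses," *Phil. Trans. Roy. Soc. A*, Vol. 231, p. 289, 1933.

3. Pfanzagl, J., "A Characterization of the One Parameter Exponential Family by Existence of Uniformly Most Powerful Tests," *Sankhyā A*, Vol. 30, p. 147, 1968.

4. Scharf, L. L., and Friedlander, B., "Matched Subspace Detectors," *IEEE Trans. Signal Processing*, Vol. 42, p. 2146, 1994.

5. Goeman, J. J., van de Geer, S. A., and van Houwelingen, H. C., "Testing Against a High Dimensional Alternative," *J. Roy. Statist. Soc. B*, Vol. 68, p. 477, 2006.

   The weak-signal expansion which begins the proof of Theorem 3 is the standard one behind such locally best tests.

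6. Abdalla, P., Paouris, G., and Vershynin, R., "On the Geometry of Gaussian Mean Shift Detection," arXiv:2611.14264, 2026.

**On Stationary Level Surfaces:**

7. Sakaguchi, S., "When Are the Spatial Level Surfaces of Solutions of Diffusion Equations Invariant with Respect to the Time Variable?" *J. Analyse Math.*, Vol. 78, p. 219, 1999.

   The reduction to parallel surfaces in Theorem 1 follows this line of work, which builds on Levi-Civita, Segre, and Alessandrini.

8. Magnanini, R., and Sakaguchi, S., "Matzoh Ball Soup: Heat Conductors with a Stationary Isothermic Surface," *Ann. of Math.*, Vol. 156, p. 931, 2002.

   The use of Varadhan's limit in Theorem 6 comes from this paper.

**On Related Topics:**

9. Breiman, L., "First Exit Times from a Square Root Boundary," *Proc. Fifth Berkeley Symposium*, Vol. 2, Part 2, p. 9, 1967.

10. Shepp, L. A., "A First Passage Problem for the Wiener Process," *Ann. Math. Statist.*, Vol. 38, p. 1912, 1967.

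    Refs. 9 and 10 study the stopping time (2.4) in one dimension. Shepp integrates exponential martingales over their parameter, a device closely related to (2.5).

11. Varadhan, S. R. S., "On the Behavior of the Fundamental Solution of the Heat Equation with Variable Coefficients," *Comm. Pure Appl. Math.*, Vol. 20, p. 431, 1967.

12. Keller, J. B., and Rubinow, S. I., "Asymptotic Solution of Eigenvalue Problems," *Ann. Physics*, Vol. 9, p. 24, 1960.

13. Boyd, G. D., and Gordon, J. P., "Confocal Multimode Resonator for Millimeter Through Optical Wavelength Masers," *Bell System Tech. J.*, Vol. 40, p. 489, 1961.

14. Hörmander, L., *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

15. Kent, J. T., "Eigenvalue Expansions for Diffusion Hitting Times," *Z. Wahrsch. Verw. Gebiete*, Vol. 52, p. 309, 1980.

## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $a$ | The unknown amplitude |
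| $h_p$ | The even solution of $h''-uh'+ph=0$ with $h(0)=1$ |
| $K$, $\Gamma$ | The complement of a criterion, and its boundary |
| $\ell_a$ | The likelihood ratio at amplitude $a$ |
| $L$ | The operator $\Delta-x\cdot\nabla$ |
| $m_p^S$ | The transform (2.5) |
| $S$, $\Theta$ | The signal at unit amplitude, and its direction |
| $S_\Sigma$ | The stopped Brownian signal (2.4) |
| $V$ | The subspace spanned by the ensemble |
| $\mu_1$, $\mu_2$ | The first two Dirichlet eigenvalues of $-L$ on even functions in $K$ |
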